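# Private Federated Graph Learning with Personalized Trust: The Exact Worst-Case Risk Attainable from Few Records

Claude

*Autonomous unpublished manuscript*

**Abstract.** Forecasting the demand of a charging station from other stations' data requires learning how their features interact, while each operator hides its records from parties it distrusts. This paper determines how much can be learned from few records. We assume a fixed number $N$ of stations, i.i.d. records, finite label and representation alphabets, a bounded loss, at most $M$ candidate encoders per station, and a published predictor. Each station names the coalitions it fears and requires information-theoretic $(\varepsilon,\delta)$-differential privacy of its training records against them. Two stations are *compatible* unless a coalition feared by one and a coalition feared by the other together contain every party.

Firstly, the cliques of the compatibility graph assign a value $V$ to each joint law of encoder outputs and label. For fixed $\varepsilon,\eta>0$, one protocol reaches risk $V+\eta$ with $O(\log M)$ records. Under Byzantine attack, the guarantee holds for the stations that anticipated the attacking coalition, provided they include the forecasting station. Secondly, if the encoder classes contain $p$ feature selectors, guaranteeing $V-\eta$ on all tasks with that law requires $\Omega(\min(p,1/\delta)^{2^{-N}})$ records, whatever the communication. Thirdly, closed forms are derived for quantile and classification loss. When stations trust exactly their graph neighbors, the cliques are the sets of stations that are pairwise within two hops.

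## I. Introduction

Demand at an electric vehicle charging station depends on activity at other stations, which may belong to competitors. Li et al. [1] address this with a decoupled graph model. Every station encodes its own history, a server combines the hidden representations, and each station sets its own level of trust in the others. Their experiments compare this design with centralized training. We ask how close any private training method can come to that benchmark.

### A. Challenges of Forecasting Across Stations

*(i) Joint selection.* A feature may be useless alone and valuable together with a feature held elsewhere. Encoders therefore cannot always be chosen one station at a time.

*(ii) Unequal trust.* One operator may trust a utility, another its neighbors, and a third nobody.

*(iii) Active attacks.* Distrusted parties may deviate during training and send false representations afterwards.

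### B. Research Gap

Li et al. describe privacy, spatial modeling and robustness as conflicting requirements, without proving a limit. Two questions make the conflict precise.

**The first conflict: Privacy vs. Spatial Interaction.** A trusted curator can privately choose among $M$ encoders per station with $O(\log M)$ records [2]. *What risk remains attainable with so few records when each station has its own trust assumption?*

**The second conflict: Personalized Trust vs. Robustness.** A coalition that one station guards against may be trusted by another. *Can a station keep its guarantees when another station's trust is misplaced?*

### C. Contributions

The following results hold for a fixed number of stations, finite alphabets, i.i.d. records and information-theoretic privacy.

1. **An exact threshold for every trust assumption.** A value $V_\Gamma$ separates the risks attainable with logarithmically many records from those that need polynomially many in the worst case, for feature-selection encoders and $\delta\le1/M$ (Theorems 1 and 2). Trust enters only through a graph $\Gamma$ of compatible *pairs*.
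2. **A protocol that withstands attacks.** Each station keeps its privacy against every coalition it fears, including coalitions that deviate. Stations that anticipated the actual attackers retain their value $V_\Gamma$, provided they include the forecasting station (Theorem 1 and Corollary 1).
3. **A criterion for server architectures.** At quantile level $\tau$, the worst-case gap between $V_\Gamma$ and the risk of a server network is exactly $2\tau(1-\tau)$ times the network's uniform distance from the sums of clique terms (Theorem 3).

The main technical contribution is the converse, Theorem 2. Section II reviews earlier work, and Section III formulates the problem. Section IV gives the protocol and the main theorems. Section V works out examples, and Sections VI and VII discuss the results and conclude. Proofs are in the appendices.

## II. Related Work

### A. Private Learning Without a Trusted Server

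Finite classes are privately learnable from logarithmically many records with a curator [2]. Selection in the local model needs polynomially many [3]. McGregor et al. [4] proved limits for two-party privacy, and Auddy, Cai and Chakraborty [5] study minimax rates for private linear regression with split features. These works fix one trust model. Here the trust model is arbitrary, and the quantity determined is the risk at which the sample requirement jumps.

### B. Trust Graphs and Secure Computation

The closest privacy model is that of Ghazi et al. [6], in which parties trust their graph neighbors. They bound the error of summation through domination and packing numbers. Party-specific trust in cryptography was studied by Damgård et al. [7].

General secure computation is possible when no two admissible coalitions cover all parties [8], [9]. Without an honest majority, the exactly private Boolean functions are XORs of local functions [10]. Such impossibility results do not settle differential privacy, which permits leakage. Randomized response, for instance, can estimate any interaction among encoders that have already been chosen.

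### C. Information Aggregation

Agreement protocols give positive results for prediction with split features, against additive benchmarks or under weak-learning conditions [11], [12]. A particular market mechanism aggregates distributed bits exactly for threshold functions [13]. Our value $V_\Gamma$ uses the same idea of a state in which nobody has anything to add. Our converse applies to all private protocols in the model.

### D. Techniques Used

The protocol combines known tools: a potential argument as in agreement protocols [11], [14], the exponential mechanism [15], and secure emulation of a curator [16]. The converse uses the fingerprinting method [17], [18] and the cut-and-paste property of transcripts [19]. Its new ingredient is a hierarchy of decoy features that allows two-party arguments on different cuts to be chained.

| Symbol | Meaning |
|---|---|
| $\mathcal P$, $[N]$ | All parties; the stations among them |
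| $\mathcal H_j$, $\Sigma$ | Encoders of station $j$; their output alphabet |
| $\mathcal B_j$ | Coalitions feared by station $j$ |
| $\Gamma$ | Compatibility graph |
| $\mu$ | Law of encoder outputs $Z$ and label $Y$ |
| $R(Y\mid W)$ | Bayes risk of forecasting $Y$ from $W$ |

## III. Problem Formulation

### A. Forecasting with Decoupled Encoders

There are $N\ge2$ stations. Station $j$ observes features $X_j$. Station 1 also observes the label $Y$, such as its quantized future demand. Any station may play this role.

Labels and forecasts lie in finite sets $\mathcal Y$ and $\mathcal A$, with $|\mathcal Y|\ge2$. The loss is $\ell:\mathcal A\times\mathcal Y\to[0,1]$. A predictor $F$ has risk $\mathbb E\,\ell(F(X_1,\dots,X_N),Y)$. We write
$$R(Y\mid W)=\min_g\mathbb E\,\ell(g(W),Y),$$
and $R(Y)$ when $W$ is constant. Logarithms are natural.

Station $j$ has a class $\mathcal H_j$ of at most $M$ encoders, where $M\ge2$. They take values in a finite alphabet $\Sigma$ with $|\Sigma|\ge2$.

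A *task* is a law of $(X_1,\dots,X_N,Y)$. It *contains* a law $\mu$ on $\Sigma^N\times\mathcal Y$ if, for some encoders $h_j\in\mathcal H_j$, the outputs $Z_j=h_j(X_j)$ satisfy $(Z,Y)\sim\mu$. These encoders are unknown, and nothing is assumed about the others. A trusted curator reaches $R(Y\mid Z)+\eta$ on every such task with $O(\log M)$ records [2].

**Assumption 1.** Training uses $n\ge1$ i.i.d. records from the task. Each station holds its own part of every record.

### B. Federated Learning with Personalized Trust

The finite set $\mathcal P$ consists of the stations and any servers, which hold no data.

**Assumption 2.** The parties exchange finite messages in finitely many synchronous rounds, over private channels and a broadcast channel. They have independent private coins and no other setup. The learned predictor is determined by the broadcasts.

Station $j$ chooses a nonempty family $\mathcal B_j$ of subsets of $\mathcal P\setminus\{j\}$, closed under taking subsets. The *view* of a coalition consists of its inputs, its coins, the messages it receives and all broadcasts.

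A protocol is *$(\varepsilon,\delta)$-private* if
$$\Pr[\mathrm{view}_B(x)\in E]\le e^\varepsilon\Pr[\mathrm{view}_B(x')\in E]+\delta$$
for every station $j$, every $B\in\mathcal B_j$, every event $E$, and all data sets $x,x'$ that differ only in station $j$'s part of one record. Privacy is *passive* if this is required when $B$ follows the protocol. It is *active* if it is required for every strategy of $B$.

Distinct stations $u,v$ *conflict* if $A\cup B=\mathcal P$ for some $A\in\mathcal B_u$ and $B\in\mathcal B_v$. The *compatibility graph* $\Gamma$ on $[N]$ joins the pairs that do not conflict. Cliques are nonempty and include single stations. Define
$$V_\Gamma(\mu)=\sup\big\{R(Y\mid W):\ Y\perp Z_C\mid W\ \text{ for every clique }C\text{ of }\Gamma\big\}.\tag{1}$$
The supremum is over finite-valued $W$ jointly distributed with $(Z,Y)\sim\mu$.

Thus $V_\Gamma$ is the risk of the least useful state of knowledge to which no clique can add anything. Taking $W=Z$ shows that $V_\Gamma(\mu)\ge R(Y\mid Z)$.

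For $Q\subseteq[N]$, let $\mu_Q$ be the law obtained by replacing every $Z_j$ with $j\notin Q$ by a constant.

## IV. Proposed Method and Its Optimality

The method repeats two steps. Stations release noisy outputs of the encoders chosen so far. Each clique then privately selects further encoders that help predict the label.

### A. Secure Selection Within a Clique

We use the following published result.

**Fact 1** ([8], [9]; composition by [20]). Consider the network of Assumption 2 and a subset-closed family of coalitions, no two of which cover $\mathcal P$. For every function of finitely many input bits and fair coins, and every $\sigma>0$, some protocol emulates a trusted party that evaluates it. That is, for any coalition in the family and any strategy, the coalition's view and the honest outputs can be jointly simulated within total variation $\sigma$ by an ideal execution in which the coalition only chooses its inputs and sees the output. Against coalitions that follow the protocol, $\sigma=0$ is attainable. Such emulations may be used sequentially within a larger protocol.

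For a clique $C$, Fact 1 applies to $\bigcup_{j\in C}\mathcal B_j$. Two members of the same $\mathcal B_j$ both omit $j$. Members of two different families fail to cover $\mathcal P$ by compatibility. Hence every clique has a virtual curator, even if no party is trusted by all its members.

### B. Federated Training

To release a symbol from an alphabet $\Omega$, a station uses *randomized response*. It reports the symbol with probability $\rho$ and a uniform symbol otherwise. Then
$$\big(\mathbf 1\{\text{report}=a\}-(1-\rho)/|\Omega|\big)/\rho$$
is an unbiased estimate of $\mathbf 1\{\text{symbol}=a\}$, of magnitude at most $1/\rho$.

Let $W_k$ list the outputs of the encoders selected before round $k$, with $W_0$ constant. Suppose each station releases its part of $W_k$ for record $t$, and station 1 includes the label in its symbol. Multiplying the stations' estimates gives an unbiased estimate $\xi_t(w,y)$ of $\mathbf 1\{W_k=w,Y=y\}$, with $|\xi_t|\le\rho^{-N}$.

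Fix a finite set $\mathcal G$ of strictly positive distributions on $\mathcal Y$. A *candidate* for clique $C$ consists of encoders $h_C\in\prod_{j\in C}\mathcal H_j$ and a table $f(\cdot\mid w,z_C)\in\mathcal G$. Its score on record $t$ is
$$s_t(h_C,f)=\sum_{w,y}\xi_t(w,y)\log\frac1{f(y\mid w,h_C(x_t))}.\tag{2}$$
Let $b$ bound $|s_t|$ over all possible reports and candidates. Appendix A fixes $K,\mathcal G,\rho$ and $m$.

**Algorithm 1.** Run the following for every $Q\subseteq[N]$ containing station 1. Every batch consists of $m$ unused records. Ill-formed messages are read as default values.

1. For $k=0,\dots,K-1$ and every clique $C\subseteq Q$, take a batch.
   - The stations of $Q$ broadcast randomized responses for $(W_k,Y)$.
   - The virtual curator of $C$ draws a candidate with probability proportional to $\exp(-\frac{\varepsilon}{16b}\sum_t s_t)$. Station 1 broadcasts it.

   After round $k$, append the outputs of all drawn encoders to $W_k$ to form $W_{k+1}$.
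2. On a last batch, broadcast randomized responses for $(W_K,Y)$.
3. Choose $g$ minimizing $\sum_{t,w,y}\xi_t(w,y)\ell(g(w),y)$, and publish $F_Q=g(W_K)$.

**Theorem 1 (Achievability).** Let Assumptions 1 and 2 hold, with $\eta,\varepsilon\in(0,1]$ and $\delta>0$. There is a constant $c$, depending only on $N,\Sigma,\ell,\eta,\varepsilon$, for which Algorithm 1 has the following properties.

(a) It uses at most $c\log M$ records. Each $F_Q$ reads at most $c$ encoder outputs, all from stations in $Q$.

(b) It is actively $(\varepsilon,\delta)$-private. For passive privacy, one may take $\delta=0$.

(c) Suppose the task contains $\mu$, and the set of deviating parties belongs to $\mathcal B_j$ for every $j\in Q$. Then the expected risk of $F_Q$ is at most $V_\Gamma(\mu_Q)+\eta$.

The algorithm does not know $\mu$. Without attackers, $F_{[N]}$ attains $V_\Gamma(\mu)+\eta$ for every law that the task contains.

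### C. Optimality

**Assumption 3.** Each $\mathcal H_j$ contains $p$ encoders whose joint output takes every value in $\Sigma^p$.

The basic example is the class that selects one of $p$ features or lags, for which $M=p$.

**Theorem 2 (Converse).** Let Assumptions 1–3 hold. Fix $\eta\in(0,1)$ and put $D=12N2^N/\eta$. Consider any passively $(\varepsilon,\delta)$-private protocol with
$$e^\varepsilon n\le\frac{\min(p,1/\delta)^{2^{-N}}}{2|\Sigma|D^2},\tag{3}$$
where $1/0=\infty$. For every $\mu$, there is a task containing $\mu$ on which the protocol's expected risk is at least $V_\Gamma(\mu)-\eta$.

This holds even if the labels are public and the protocol is designed for $\mu$. Communication is unrestricted, and the predictor may be any function of all raw features.

Polynomially many records always suffice to reach $R(Y\mid Z)+\eta$. Give each of the at most $M^N$ encoder tuples a batch of $O(\log M)$ records, apply steps 2 and 3, and keep the smallest estimated loss. Hoeffding's inequality and a union bound give the claim.

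For feature selectors and $\delta\le1/M$, the resulting dichotomy is as follows. Every fixed target above $V_\Gamma(\mu)$ costs $O(\log M)$ records. Every fixed target strictly between $R(Y\mid Z)$ and $V_\Gamma(\mu)$ costs $M^{\Theta(1)}$.

### D. Robust Analysis Against Cyberattacks

Station 1 need not know which $Q$ is reliable. During deployment, it keeps a credit for each $F_Q$ by exponential weights and samples its forecast accordingly.

**Corollary 1.** Under the conditions of Theorem 1(c), consider $T$ fresh i.i.d. records whose labels are revealed to station 1 after each forecast. The attackers may send arbitrary representations, but do not see the current sampling coin. The expected average loss is at most
$$V_\Gamma(\mu_Q)+\eta+\sqrt{N/(2T)}.$$

*Proof.* Exponential weights over $J$ experts has regret at most $\sqrt{(T/2)\log J}$ on every sequence of losses in $[0,1]$ [21]. Here $J=2^{N-1}$, and $F_Q$ reads only honest stations. ∎

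## V. Case Studies

### A. Standard Trust Assumptions

| Trust assumption | Graph $\Gamma$ |
|---|---|
| One server belongs to no feared coalition | Complete |
| Each station fears any $t$ others, with $2t<\lvert\mathcal P\rvert$ | Complete |
| Each station fears any $t$ others, with $2t\ge\lvert\mathcal P\rvert$ | No edges |
| Each station fears any set of its non-neighbors in a graph $G$ on $\mathcal P$ | Pairs at distance at most 2 in $G$ |

In the last row, two stations conflict exactly when their closed neighborhoods are disjoint. Five stations on a ring therefore reach the risk of a trusted curator with $O(\log M)$ records, although nobody is trusted by everyone. On a ring of six, opposite stations conflict.

The third row shows why the converse needs more than one cut. Take four stations, each fearing any two others. Let $Z_j=Y+jU\bmod5$, with $Y$ and $U$ independent and uniform modulo 5. Every cut that witnesses a conflict has two stations on each side, and either side's outputs determine $Y$. Nevertheless, under classification loss, $V_\Gamma=4/5$, which is the error of guessing.

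### B. Quantile Forecasts and Overload Alarms

Let $\mathcal L_\Gamma$ be the space of functions $\sum_Cf_C(z_C)$, where the sum is over cliques.

**Theorem 3.**

(a) Let $\{0,1\}\subseteq\mathcal Y=\mathcal A\subset[0,1]$, let $\tau\in(0,1)$, and let $\ell(a,y)=\tau(y-a)_++(1-\tau)(a-y)_+$. For every server network $g:\Sigma^N\to[0,1]$,
$$\max_\mu\big[V_\Gamma(\mu)-\mathbb E_\mu\ell(g(Z),Y)\big]=2\tau(1-\tau)\min_{f\in\mathcal L_\Gamma}\|g-f\|_\infty .$$

(b) For $\mathcal Y=\mathcal A=\{-1,1\}$ and classification loss,
$$V_\Gamma(\mu)=\tfrac12\min_{f\in\mathcal L_\Gamma}\mathbb E_\mu(1-Yf(Z))_+ .$$

Suppose stations trust their neighbors. One message-passing layer followed by a sum has zero gap in (a), because closed neighborhoods are cliques of $\Gamma$.

By contrast, let $g=z_uz_v$ for binary outputs of stations at least three hops apart. Every member of $\mathcal L_\Gamma$ has zero mixed difference in $(z_u,z_v)$, so its distance from $g$ is at least $1/4$. The function $(z_u+z_v)/2-1/4$ attains this distance. The gap is therefore $\tau(1-\tau)/2$.

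## VI. Discussion

The results suggest comparing an architecture with the compatibility graph before training. They also show when a helper server is useful. Adding a helper that two conflicting stations both fully trust makes them compatible, and such pairwise arrangements suffice for interactions of every order.

Several restrictions matter. The converse is a worst-case statement, so particular data sets may be easier. Its exponent $2^{-N}$ is not claimed to be optimal. The constant in Theorem 1 is not explicit, and the protocol is not claimed to be computationally practical.

The records are independent, whereas overlapping time windows are not. Privacy covers training records only. Deployment records are exposed through a bounded number of encoder outputs. Finally, the converse concerns computationally unbounded coalitions and does not apply to privacy based on cryptographic hardness.

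## VII. Conclusions

For a fixed number of stations with finite alphabets and independent records, the cliques of the compatibility graph determine the worst-case risk of information-theoretically private learning from logarithmically many records. One protocol attains this value and tolerates anticipated Byzantine coalitions. For feature selectors and $\delta\le1/M$, any fixed improvement requires polynomially many records. The optimal exponent and the extension to dependent records remain open.

## Appendix A. Achievability Analysis

Call a law of $(Z,Y)$ *silent* if $Y$ is independent of $Z_C$ for every clique $C$. An admissible $W$ in (1) is the same as a finite decomposition of $\mu$ into silent laws. Decompositions can be mixed, so $V_\Gamma$ is concave. It is also nonnegative.

**Lemma 1.** For every $\eta>0$ there is $\Lambda\ge1$ such that, for all $\mu$ and all finite-valued $W$,
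$$R(Y\mid W)\le V_\Gamma(\mu)+\frac\eta4+\Lambda\sum_CI(Y;Z_C\mid W).$$

*Proof.* First let $W$ be constant. If the claim fails, then for each integer $k\ge1$ some law $\nu_k$ violates it with $\Lambda=k$. Since the loss is at most one, $\sum_CI_{\nu_k}(Y;Z_C)\le1/k$. A subsequence therefore converges to a silent law $\nu$.

Along this subsequence, $\nu_k\ge(1-t_k)\nu$ for some $t_k\to0$. Concavity and nonnegativity give $V_\Gamma(\nu_k)\ge(1-t_k)R_\nu(Y)$. But $R_{\nu_k}(Y)\to R_\nu(Y)$, which contradicts the violation.

For general $W$, apply the constant case to each conditional law, average, and use concavity. ∎

**Proof of Theorem 1.**

*Parameters.* There are finitely many graphs on $[N]$, so one $\Lambda$ serves them all. Put
$$\zeta=\frac{\eta}{12\Lambda2^N},\qquad K=\Big\lceil\frac{\log|\mathcal Y|}{\zeta}\Big\rceil.$$
By compactness, choose $\mathcal G$ so that every distribution $\nu$ on $\mathcal Y$ has $\mathrm{KL}(\nu\|\nu')\le\zeta$ for some $\nu'\in\mathcal G$.

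Each $W_k$ has at most $KN2^N$ symbols. Choose $\rho>0$ so that $1+\rho|\Omega|/(1-\rho)\le e^{\varepsilon/2}$ for every alphabet used. These parameters, and hence $b$, do not depend on $M$. The number $J$ of candidates in any selection is $O(M^N)$.

Each member of a clique gives its virtual curator the finite table of all its encoders' outputs on the batch. Round the selection probabilities to dyadic probabilities, within factors $e^{\pm\varepsilon/8}$. The selection is then a function of finitely many bits and fair coins, so Fact 1 applies. Choose the emulation errors so that their total $\sigma$ satisfies $\sigma\le\eta/4$ and $(1+e^\varepsilon)\sigma\le\delta$.

*Privacy.* Fix $j$ and $B\in\mathcal B_j$. Replace the emulations for cliques containing $j$ by trusted parties. The other emulations may be insecure against $B$, but station $j$ supplies no records to them.

A record of station $j$ now enters at most one randomized response and at most one selection. The response is $\varepsilon/2$-private. For any fixed reports and other inputs, the record changes $\sum_ts_t$ by at most $2b$. The selection is thus $\varepsilon/4$-private before rounding and $\varepsilon/2$-private afterwards.

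By composition and post-processing, the view of $B$ is $\varepsilon$-private for every strategy. Restoring the emulations adds at most $(1+e^\varepsilon)\sigma$ to the privacy inequality. In the passive case $\sigma=0$ is available. This proves (b).

*Accuracy.* Under the hypothesis of (c), all stations in $Q$ are honest, and every emulation in the run for $Q$ is secure against the attackers. At a cost of $\eta/4$ in risk, we may analyze the run with trusted parties.

Condition on everything preceding a batch. The scores (2) of a candidate are i.i.d., and their mean is its population log loss. By Hoeffding's maximal inequality, the expected largest deviation of an average score from its mean is at most $b\sqrt{2\log(2J)/m}$.

A distribution proportional to $e^{-\lambda S}$ on $J$ points satisfies $\mathbb ES-\min S\le(\log J)/\lambda$. Rounding multiplies this excess by less than two. The selected candidate's expected log loss therefore exceeds the best candidate's by at most
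$$2b\sqrt{\frac{2\log(2J)}m}+\frac{32b\log J}{\varepsilon m}.$$
This is at most $\zeta$ for a suitable $m=O(\log M)$.

Below, entropies are computed on a fresh record, and expectations are over training. The selected candidate's log loss is at least $H(Y\mid W_{k+1})$. The encoders that define $Z_C$, with a suitable table, have log loss at most $H(Y\mid W_k,Z_C)+\zeta$. Hence, for every clique $C\subseteq Q$,
$$\mathbb E\,I(Y;Z_C\mid W_k)\le\mathbb E\big[H(Y\mid W_k)-H(Y\mid W_{k+1})\big]+2\zeta .$$
The average of the right side over $k$ is at most $3\zeta$.

Apply Lemma 1 to $\mu_Q$. Under this law, a clique $C$ carries the same information as $C\cap Q$. Since $W_K$ determines every $W_k$,
$$\mathbb E\,R(Y\mid W_K)\le\frac1K\sum_{k<K}\mathbb E\,R(Y\mid W_k)\le V_\Gamma(\mu_Q)+\frac\eta4+3\Lambda2^N\zeta=V_\Gamma(\mu_Q)+\frac\eta2 .$$

Step 3 minimizes a bounded unbiased estimate of risk over a constant number of tables. Enlarging $m$ by a constant makes its expected excess risk at most $\eta/4$. This proves (c). The number of batches is constant, which proves (a). ∎

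## Appendix B. Converse Analysis

We prove Theorem 2. The informative features are hidden among decoys that involve one station fewer. Those decoys are hidden among many more that involve two stations fewer, and so on. We then remove the features whose stations do not form a clique, and show that the protocol barely notices.

### A. The Hard Tasks

Fix an admissible $W$ in (1) with $R(Y\mid W)\ge V_\Gamma(\mu)-\eta/4$. By Assumption 3, we may treat $X_j$ as a vector in $\Sigma^p$ whose coordinates are encoder outputs. *Column* $i$ consists of the $i$th coordinates of all stations.

A *type* is a vector $\theta\in[0,\pi/2]^N$, with *support* $\{j:\theta_j>0\}$. The zero type is *blank*. A configuration $\Theta=(\Theta_{ij})$ assigns a type to each column. It defines a task in which a record is generated as follows.

1. Draw $(W,Y)$.
2. Independently for each column $i$, draw $Z^i$ from the law of $Z$ given $(W,Y)$.
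3. Draw independent uniform symbols $U_{ij}$, and independent bits $\beta_{ij}$ with means $\sin^2\Theta_{ij}$.
4. In column $i$, give station $j$ the symbol $Z^i_j$ if $\beta_{ij}=1$, and $U_{ij}$ otherwise.

The task contains $\mu$ if some column has type $(\pi/2,\dots,\pi/2)$. If every nonempty support is a clique, then the law of all features given $(W,Y)$ does not depend on $Y$. In that case every predictor has risk at least $R(Y\mid W)$.

Put $\bar n=e^\varepsilon n$, and define
$$q_N=D,\qquad q_{k-1}=(D\bar nq_k)^2\quad(2\le k\le N).$$
The quantity $(D\bar n)^2q_k$ is squared at each step, so $q_1\le(D^2\bar n)^{2^N}$. Condition (3) gives
$$p\ge2^{N+1}|\Sigma|^Nq_1,\qquad\delta\le1/q_1.\tag{4}$$

For nonempty $S\subseteq[N]$, let $\kappa_S$ be the following law on types with support $S$. Independently, each coordinate in $S$ equals $\pi/2$ with probability $1/2$ and is otherwise uniform on $(0,\pi/2)$.

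Let $\kappa$ give weight $q_{|S|}/p$ to each $\kappa_S$ and the remaining weight to the blank type. By (4), the blank weight is at least $1/2$. Draw the columns' types independently from $\kappa$. The resulting task fails to contain $\mu$ with probability at most
$$\exp(-q_N2^{-N})\le\eta/4.\tag{5}$$

### B. Changing One Station's Entry

The $n$ training records give station $j$ an $n\times p$ matrix of bits. Call a countably valued random variable $T$ *$j$-private* if its conditional law given this matrix is $(\varepsilon,\delta)$-differentially private in the rows and does not depend on $(\Theta_{ij})_{i\le p}$.

Changing one row changes only station $j$'s part of one record. Hence the published predictor is $j$-private for every $j$.

Write $P_\Theta$ for the law of $T$, and $\partial_{ij}$ for differentiation in $\Theta_{ij}$. The law is a finite mixture with smooth weights, so these derivatives exist.

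**Lemma 2.** Let $T$ be $j$-private. For every $\Theta$ and every $I\subseteq\{i:0<\Theta_{ij}<\pi/2\}$,
$$\sum_{i\in I}\|\partial_{ij}P_\Theta\|_1\le\bar n\sqrt{|I|}+2n\delta|I| .$$

*Proof.* Let $r_{ti}$ equal $2\cot\Theta_{ij}$ if station $j$'s bit in row $t$ and column $i$ is one, and $-2\tan\Theta_{ij}$ otherwise. These are the derivatives of the bits' log likelihoods. They are independent, with mean zero and variance four.

Let $\phi_i$ be the pointwise sign of $\partial_{ij}P_\Theta$. Then
$$\sum_{i\in I}\|\partial_{ij}P_\Theta\|_1=\sum_{t=1}^n\mathbb E\sum_{i\in I}\phi_i(T)r_{ti}.$$

Fix $t$, and let $T'$ be generated after resampling row $t$. Given both matrices, $(\sum_{i\in I}\phi_i(\cdot)r_{ti})_+$ is a fixed nonnegative function bounded by $\sum_{i\in I}|r_{ti}|$. Differential privacy therefore gives
$$\mathbb E\sum_{i\in I}\phi_i(T)r_{ti}\le e^\varepsilon\,\mathbb E\Big(\sum_{i\in I}\phi_i(T')r_{ti}\Big)_++2\delta|I| .$$

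The variable $T'$ is independent of the original row $t$. The sum on the right thus has mean zero and variance at most $4|I|$, so its positive part has mean at most $\sqrt{|I|}$. Summing over $t$ finishes the proof. ∎

Write $\Theta[i\to\theta]$ for the configuration in which column $i$ is given type $\theta$. Write $\theta\setminus j$ for $\theta$ with coordinate $j$ set to zero.

**Lemma 3.** Let $T$ be $j$-private, with $j\in S$. Let the columns of $\Theta$ be i.i.d. from a law that agrees with $\kappa$ on types of support $S$. Independently, let $i$ be uniform on $[p]$ and $\theta\sim\kappa_S$. Then
$$\mathbb E\,\mathrm{TV}\big(P_{\Theta[i\to\theta]},P_{\Theta[i\to\theta\setminus j]}\big)\le\frac{3\bar n}{\sqrt{q_{|S|}}}.$$

*Proof.* Put $q=q_{|S|}$, and let $e_j$ be the $j$th unit vector. The left side is at most
$$L=\frac12\,\mathbb E\int_0^{\pi/2}\big\|\partial_{ij}P_{\Theta[i\to(\theta\setminus j)+ae_j]}\big\|_1\,da .$$

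Apply Lemma 2 to the set $I$ of columns with support $S$ whose $j$th coordinate is below $\pi/2$. Each column belongs to $I$ with probability $q/(2p)$. Given that it does, its $j$th coordinate has density $2/\pi$, and its remaining coordinates are independent of it and distributed as those of $\theta$.

The expected left side of Lemma 2 is therefore $2qL/\pi$. Since $\mathbb E|I|=q/2$, Jensen's inequality and (4) give
$$L\le\frac\pi2\Big(\frac{\bar n}{\sqrt{2q}}+n\delta\Big)\le\frac{3\bar n}{\sqrt q}.\qquad∎$$

### C. Using a Conflict

Lemma 3 alone cannot remove all of the roughly $q_{|S|}$ columns with support $S$. When $S$ contains a conflict, the next lemma replaces $q_{|S|}$ in the bound by the much larger $q_{|S|-1}$.

Let $\mathsf F_\Theta$ denote the law of the predictor trained on the task $\Theta$.

**Lemma 4.** Suppose $S$ contains a conflicting pair. Let the columns of $\Theta$ be i.i.d. from a law that agrees with $\kappa$ on all nonempty supports of size less than $|S|$. Independently, let $i$ be uniform on $[p]$ and $\theta\sim\kappa_S$. Then
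$$\mathbb E\,\mathrm{TV}\big(\mathsf F_{\Theta[i\to\theta]},\mathsf F_{\Theta[i\to0]}\big)\le\frac{3N\bar n}{\sqrt{q_{|S|-1}}}.$$

*Proof.* Let $u,v\in S$ conflict. Since the families are closed under subsets, $\mathcal P$ has a partition into $A\in\mathcal B_u$ and $B\in\mathcal B_v$. Necessarily $v\in A$ and $u\in B$.

Let $\Pi$ consist of all broadcasts and all messages between $A$ and $B$. It is determined by either side's view. Let $\mathcal R$ consist of all variables used to generate the training records, except the bit matrices of $u$ and $v$. Then $T=(\mathcal R,\Pi)$ is both $u$-private and $v$-private, and it determines the predictor.

The two sides have independent coins. The probability of a transcript is therefore a function of $A$'s inputs times a function of $B$'s inputs. Given $\mathcal R$, the only remaining randomness in the inputs consists of the two independent bit matrices, one on each side.

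Fix $\Theta,i,\theta$. Let $P_{11},P_{01},P_{10},P_{00}$ be the laws of $T$ when column $i$ has type $\theta$, $\theta\setminus u$, $\theta\setminus v$ and $(\theta\setminus u)\setminus v$, respectively. The law of $\mathcal R$ is the same in all four cases. The factorization gives, pointwise,
$$P_{11}P_{00}=P_{10}P_{01}.$$

For $a,a'\ge0$ we have $(1-aa')_+\le(1-a)_++(1-a')_+$. Apply this to $a=P_{10}/P_{00}$ and $a'=P_{01}/P_{00}$, and integrate against $P_{00}$. This yields
$$\mathrm{TV}(P_{11},P_{00})\le\mathrm{TV}(P_{10},P_{00})+\mathrm{TV}(P_{01},P_{00}).$$

The types $\theta\setminus v$ and $\theta\setminus u$ have laws $\kappa_{S\setminus\{v\}}$ and $\kappa_{S\setminus\{u\}}$. By Lemma 3, each term on the right has mean at most $3\bar n/\sqrt{q_{|S|-1}}$. Passing from $T$ to the predictor cannot increase total variation.

Now set the remaining $|S|-2$ coordinates to zero one at a time, applying Lemma 3 to the predictor itself. The supports involved are smaller, and $q_k$ decreases in $k$, so each step obeys the same bound. There are $|S|\le N$ terms in all. ∎

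### D. Proof of Theorem 2

Let $\Theta\sim\kappa^{\otimes p}$. Obtain $\Theta^0$ by making blank every column whose support contains a conflict.

*Training.* Give the columns independent uniform marks in $[0,1]$. Process the supports that contain a conflict in a fixed order of nonincreasing size. Within each support, make the columns blank in the order of their marks.

Condition on column $i$ having support $S$ and a given mark. Its type has law $\kappa_S$. At its turn, the other columns are i.i.d. and independent of its type. Their common law depends only on $S$ and the mark, and it agrees with $\kappa$ on all smaller nonempty supports.

Each column has support $S$ with probability $q_{|S|}/p$. Summing over $i$ and applying Lemma 4, the expected total variation incurred while processing $S$ is at most
$$q_{|S|}\cdot\frac{3N\bar n}{\sqrt{q_{|S|-1}}}=\frac{3N}D .$$
There are at most $2^N$ supports. Hence
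$$\mathbb E\,\mathrm{TV}(\mathsf F_\Theta,\mathsf F_{\Theta^0})\le\frac{3N2^N}{D}=\frac\eta4.\tag{6}$$

*Prediction.* Consider a predictor trained on $\Theta^0$ and evaluated on a fresh record from $\Theta$. Condition on $\Theta^0$, on the predictor, and on the fresh $(W,Y)$. The columns of the fresh record remain independent.

A column that is not blank in $\Theta^0$ has the same law under both tasks. A blank column was originally nonblank with probability $\gamma\le2^{N+1}q_2/p$. Its law is a mixture that gives weight $1-\gamma$ to the uniform law on $\Sigma^N$. Its $\chi^2$ divergence from uniform, and hence its relative entropy, is at most $\gamma^2|\Sigma|^N$.

By Pinsker's inequality and (4), replacing the fresh record by one from $\Theta^0$ changes the expected loss by at most
$$\sqrt{\frac{p\gamma^2|\Sigma|^N}2}\le\sqrt{\frac{2^Nq_2^2}{q_1}}=\frac{2^{N/2}}{D\bar n}\le\frac\eta4.\tag{7}$$

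On the task $\Theta^0$, every predictor has risk at least $R(Y\mid W)$. By (6), (7) and the choice of $W$, the protocol's risk averaged over $\Theta$ is at least $V_\Gamma(\mu)-3\eta/4$.

By (5), tasks that do not contain $\mu$ contribute at most $\eta/4$ to this average. Some task containing $\mu$ therefore has expected risk at least $V_\Gamma(\mu)-\eta$. The argument used privacy only for changes of features, so it also applies when the labels are public. ∎

## Appendix C. Closed Forms

**Proof of Theorem 3(a).** Let $f\in\mathcal L_\Gamma$ attain the distance $\Delta=\min_{f'\in\mathcal L_\Gamma}\|g-f'\|_\infty$.

Consider a silent law, and let $a\in\mathcal Y$ be a $\tau$-quantile of $Y$. By randomizing independently when $Y=a$, choose a subgradient $s\in\{-\tau,1-\tau\}$ of $\ell(\cdot,Y)$ at $a$ with $\mathbb Es=0$. Then $\mathbb E|s|=2\tau(1-\tau)$. Silence gives $\mathbb E[sf(Z)]=0$. By convexity,
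$$R(Y)-\mathbb E\,\ell(g(Z),Y)\le\mathbb E[s(a-g(Z))]=\mathbb E[s(f(Z)-g(Z))]\le2\tau(1-\tau)\Delta .$$
Averaging over any decomposition of $\mu$ into silent laws proves the upper bound.

For the lower bound, duality between $\ell_\infty$ and $\ell_1$ gives probability laws $\nu_0,\nu_1$ with the same clique marginals and
$$\mathbb E_{\nu_1}g-\mathbb E_{\nu_0}g=2\Delta.$$
If $\Delta=0$, take them equal. Let $\Pr[Y=0]=\tau$ and $\Pr[Y=1]=1-\tau$, and draw $Z\sim\nu_Y$. This law is silent. Every constant forecast has risk $\tau(1-\tau)$, whereas $g$ has risk $\tau(1-\tau)(1-2\Delta)$. ∎

**Proof of Theorem 3(b).** Call a nonnegative measure $\nu$ on $\Sigma^N\times\{-1,1\}$ *balanced* if $\nu(\cdot,1)$ and $\nu(\cdot,-1)$ have the same clique marginals. Write $|\nu|$ for its total mass. Linear programming duality gives
$$\min_{f\in\mathcal L_\Gamma}\mathbb E_\mu(1-Yf(Z))_+=\max\{|\nu|:\ \nu\le\mu,\ \nu\text{ balanced}\}.$$

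A nonzero balanced measure, once normalized, is silent and has Bayes error $1/2$. The remainder $\mu-\nu$ splits into point masses, which are silent. Hence $V_\Gamma(\mu)\ge|\nu|/2$.

Conversely, take any decomposition of $\mu$ into silent laws. In each component, scale down the more likely label until both labels have equal mass. The result is balanced, and its mass is twice that component's contribution to the Bayes error. The sum over components is a balanced measure below $\mu$ with mass $2R(Y\mid W)$. Taking the supremum over $W$ completes the proof. ∎
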